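# Risk and Complexity with Dependent Data: a Transfer Principle and its Application to Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data, Campi and Garatti (2021) proved that the risk of the solution to a convex program with relaxed constraints is tightly estimated by its complexity divided by the sample size $N$. We study when this remains true for data recorded along a single trajectory. Our main result is that erasing the time stamps of a sample erases almost all of its dependence: its relative entropy from an i.i.d. sample drops from order $N$ to order $\kappa\ln N$, where $\kappa$ measures how predictable the observations are. A high-probability version transfers every i.i.d. guarantee that is invariant under permutations of the data, and changes only its confidence parameter. This gives two-sided risk certificates for relaxed programs and support vector methods trained on the whole trajectory. The estimation error is of order $\sqrt{\kappa/N}$ up to a logarithm, and this order is attained. The ratio between complexity and sample size is also consistent for every stationary ergodic process with finite information rate. For ergodic Markov chains without atoms or immediate repetitions, it is consistent uniformly over all programs if and only if the transition has a density.

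**Keywords:** optimization with relaxation, scenario approach, dependent data, risk quantification, support vector machines

## 1 Introduction

Given observations, or *scenarios*, $\delta_1,\ldots,\delta_N$ with common distribution $\mathbb P$, consider the program

$$
\min_{x\in\mathcal X,\ \xi_t\ge0}\ c(x)+\rho\sum_{t=1}^N\xi_t\qquad\text{subject to: } f(x,\delta_t)\le\xi_t,\quad t=1,\ldots,N. \tag{1}
$$

Support Vector Regression (SVR), Support Vector Data Description (SVDD) and Support Vector Machines (SVM) all have this form. Two numbers are attached to the solution $x^*$:

(i) the *risk* $V(x^*)$, where $V(x)=\mathbb P\{\delta:f(x,\delta)>0\}$;

(ii) the *complexity* $s^*$, which counts the indices $t$ with $f(x^*,\delta_t)\ge0$.

Only the second is observable. When the scenarios are independent, $s^*/N$ estimates $V(x^*)$ whatever the program and the dimension of $\mathcal X$. In control and forecasting, however, scenarios usually come from one trajectory.

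**Example 1 (hidden operating conditions).** A plant has an unobserved condition $Z_t$, such as its load, that evolves as a Markov chain. The distribution of the input-output pair $\delta_t$ depends on $Z_t$. A tube is fitted by SVR, and its risk is the long-run frequency of prediction errors. ★

**Example 2 (autoregression).** A signal $y_t$ is predicted from its last $p$ values, so that $\delta_t=(y_{t-p},\ldots,y_t)$. Consecutive scenarios share coordinates. ★

We shall see that the link between risk and complexity survives in Example 1 when the chain has a transition density. It can fail in Example 2, and is restored there by a small perturbation of the scenarios.

### 1.1 Previous results

The link was found by Garatti and Campi (2022). Campi and Garatti (2021) extended it to general vector spaces, applied it to support vector methods, and showed that $V(x^*)-s^*/N\to0$. Later work treats compression schemes (Campi and Garatti, 2023), optimal rates (Garatti and Campi, 2026), exact laws (Calafiore, 2026) and properties checked after the design (Carè et al., 2026). These works concern independent scenarios.

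The usual tool for dependent data is blocking (Yu, 1994; Mohri and Rostamizadeh, 2008), which treats $N$ observations as $N/\tau$ independent ones, with $\tau$ a mixing time. The complexity term of a bound is then multiplied by $\tau$. This is of no help here, because the statement $V(x^*)\approx s^*/N$ does not survive multiplication by any constant.

### 1.2 New contributions

**(a)** We prove a transfer principle (Theorem 1) that compares a dependent sample with an i.i.d. sample *of the same size*. It applies to any event that ignores the order of the data, and so to any learning algorithm that does.

**(b)** We show that the intervals of Campi and Garatti (2021) remain valid after a change of the confidence parameter (Theorems 2 and 5). No scenario is discarded and the leading term is still $s^*/N$. The error rate of this estimate is tight up to a logarithm (Theorem 4).

**(c)** We prove that $V(x^*)-s^*/N\to0$ with no assumption on mixing rates, under a condition that is also necessary for Markov chains without atoms or immediate repetitions (Theorem 3).

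## 2 Risk Assessment with Dependent Scenarios

Random elements take values in standard Borel spaces, and measurability of the quantities derived from (1) is assumed. The symbols $\Pr$ and $\mathbb E$ refer to the dependent data, and $\mathbb P^N$ is the law of an i.i.d. sample. $\mathrm{KL}$ denotes relative entropy.

**Assumption 1 (the program).** $\mathcal X$ is a vector space, and $c$ and $f(\cdot,\delta)$ are convex. For every finite list of scenarios, (1) has a solution, made unique if necessary by minimizing further convex functionals of $x$ in succession. For every $x$, $\mathbb P\{\delta:f(x,\delta)=0\}=0$. ★

These are the conditions of Campi and Garatti (2021), apart from independence. We recall their result. For $\beta\in(0,1)$ and $k\le N$, consider the equation

$$
\binom Nk z^{N-k}=\frac{\beta}{2N}\sum_{i=k}^{N-1}\binom ik z^{i-k}+\frac{\beta}{6N}\sum_{i=N+1}^{4N}\binom ik z^{i-k}.
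$$

For $k<N$ it has two nonnegative roots $\underline z\le\overline z$. For $k=N$ it has one, $\overline z$, and we set $\underline z=0$. Let $\underline\epsilon_\beta(k)=\max\{0,1-\overline z\}$ and $\overline\epsilon_\beta(k)=1-\underline z$, and write $I_\beta(k)=[\underline\epsilon_\beta(k),\overline\epsilon_\beta(k)]$.

**Proposition 1** (Campi and Garatti, 2021, Section 2; Campi and Garatti, 2023, Proposition 8). *Under Assumption 1, $\mathbb P^N\{V(x^*)\in I_\beta(s^*)\}\ge1-\beta$. Moreover, with $L=\ln(1/\beta)$, every $v\in I_\beta(k)$ satisfies*

$$
\Big|v-\frac kN\Big|\le\frac{3\sqrt{k+1}\,\big(\sqrt{\ln(k+1)}+3+\sqrt L\big)+L}{N}. \tag{2}
$$

★

Inequality (2) merges the two one-sided bounds of the second reference.

We shall also need an integrated form. Let $Y=\sqrt N\,|V(x^*)-s^*/N|$. Use $k+1\le2N$ in (2) when $L\le N$, and $Y\le\sqrt N$ otherwise. With $\mathbb P^N$-probability at least $1-e^{-L}$, this gives

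$$
Y\le3\sqrt2\big(\sqrt{\ln(N+1)}+3\big)+(3\sqrt2+1)\sqrt L,
$$

and hence $Y^2\le72(\ln(N+1)+9)+56L$. Integrating this tail bound yields

$$
\int\exp\Big(\frac N{112}\big(V(x^*)-s^*/N\big)^2\Big)\,\mathrm d\mathbb P^N\le e^7(N+1). \tag{3}
$$

Independence is replaced by the following assumption.

**Assumption 2 (the data).** There are *states* $W_t$ such that $(W_t,\delta_t)_{t\ge1}$ is stationary and $\delta_t$ has law $\mathbb P$. Given $W_1,\delta_1,\ldots,W_{t-1},\delta_{t-1},W_t$, the scenario $\delta_t$ has density $g(W_t,\cdot)$ with respect to $\mathbb P$. ★

The state need not be observed. It may be a hidden variable or the entire past, so no Markov property is imposed. Dependence is measured by

$$
\chi^2=\mathbb E\,g(W_1,\delta_1)-1,\qquad \kappa=\sup_{m\ge1}\sum_{h=0}^{m-1}\big(\mathbb E\,g(W_1,\delta_{1+h})-1\big).
$$

The first quantity equals $\mathbb E\int(g(W_1,\cdot)-1)^2\,\mathrm d\mathbb P$, the chi-square information between state and scenario. The second adds the contributions of later scenarios.

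We also use the mixing coefficient $b(\tau)$. This is the supremum over $t$ of the total variation distance between the joint law of $(W_s,\delta_s)_{s\le t}$ and $(W_{t+\tau},\delta_{t+\tau})$ and the product of their laws. Section 3 bounds all three quantities in concrete models. Finally, let

$$
\Gamma_n(a)=\prod_{m=1}^n\Big(1+\frac am\Big).
$$

One has $\ln\Gamma_n(a)\le a(1+\ln n)$. Comparison with an integral also gives $\ln\Gamma_n(a)\le a+a\ln(1+n/a)$ for $a>0$.

**Theorem 1 (Transfer principle).** *Let Assumption 2 hold.*

*(i) Let $\Pr_{\rm sym}$ be the law of $\delta_1,\ldots,\delta_N$ listed in uniformly random order. Then*

$$
\mathrm{KL}(\Pr\nolimits_{\rm sym}\,\|\,\mathbb P^N)\le\ln\Gamma_N(\kappa).
$$

*(ii) For every integer $1\le\tau\le N$ and every event $E$ that depends on $\delta_1,\ldots,\delta_N$ but not on their order,*

$$
\Pr(E)\le2\,\Gamma_{\lceil N/\tau\rceil}(\chi^2)\ \mathbb P^N(E)^{1/(\tau+1)}+N\,b(\tau).
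$$

★

**Proof.** See Appendix A. ∎

The proof arranges an i.i.d. sample in an order that imitates the dependent process. Each point is picked among those not yet used, with probability proportional to its predictive density. The imitation is accurate while many points remain, and a step with $m$ points left costs at most $\kappa/m$ in relative entropy.

Neither $x^*$ nor $s^*$ depends on the order of the scenarios, which leads to the next result.

**Theorem 2 (Risk and complexity).** *Let Assumptions 1 and 2 hold, with $\chi^2<\infty$.*

*(i) Given $\beta\in(0,1)$, suppose that $\tau\le N$ satisfies $Nb(\tau)\le\beta/2$, and set*

$$
\beta'=\Big(\frac{\beta}{4\,\Gamma_{\lceil N/\tau\rceil}(\chi^2)}\Big)^{\tau+1}. \tag{4}
$$

*Then $\Pr\{\underline\epsilon_{\beta'}(s^*)\le V(x^*)\le\overline\epsilon_{\beta'}(s^*)\}\ge1-\beta$.*

*(ii) With no condition on $b$,*

$$
\mathbb E\Big(V(x^*)-\frac{s^*}N\Big)^2\le112\,\frac{\ln\Gamma_N(\kappa)+\ln(N+1)+7}{N}.
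$$

★

**Proof.** For (i), the event $E=\{V(x^*)\notin I_{\beta'}(s^*)\}$ has $\mathbb P^N(E)\le\beta'$. Theorem 1(ii) then gives $\Pr(E)\le\beta/2+\beta/2$.

For (ii), let $\phi$ be the exponent in (3). It is bounded and invariant under permutations. The variational formula for relative entropy gives

$$
\mathbb E\phi\le\mathrm{KL}(\Pr\nolimits_{\rm sym}\|\mathbb P^N)+\ln\int e^\phi\,\mathrm d\mathbb P^N,
$$

and we conclude by Theorem 1(i) and (3). ∎

Thus (2) holds for dependent data with

$$
L=\ln(1/\beta')\le(\tau+1)\big(\ln(4/\beta)+\chi^2(1+\ln N)\big).
$$

Dependence widens the interval around $s^*/N$, but does not rescale $s^*/N$.

**Remark 1 (other guarantees).** The same argument applies outside the scenario approach. For a class of events of Vapnik–Chervonenkis dimension $d$, for instance, the uniform deviation between frequencies and probabilities is $O(\sqrt{(d+L)/N})$ with probability $1-\beta$. The mixing time does not multiply $d$. ★

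**Remark 2 (the logarithm in Theorem 1).** Let $\delta_t=W_t$ run cyclically through $K$ values from a uniform starting point, and let $K$ divide $N$. Then $\kappa=K-1$, and $\Pr_{\rm sym}$ is $\mathbb P^N$ conditioned on all counts being equal. By Stirling's formula, its relative entropy is $\frac\kappa2\ln N+O(1)$ as $N\to\infty$. Theorem 1(i) is therefore asymptotically tight within a factor of two. ★

### 2.1 Asymptotic results, tightness, and comparison with the literature

Say that a stationary process *obeys the risk-complexity law* if

$$
\sup\ \mathbb E\,\big|V(x^*)-s^*/N\big|\longrightarrow0\qquad\text{as }N\to\infty,
$$

where the supremum is over all programs satisfying Assumption 1. The kernel, the dimension and $\rho$ may therefore change with $N$. By (3), every i.i.d. process obeys the law. The next theorem requires neither finite $\chi^2$ nor a mixing rate.

**Theorem 3 (Scope of the law).** *Let $(\delta_t)$ be stationary and ergodic with marginal $\mathbb P$. Let $D_N$ be the relative entropy of the law of $(\delta_1,\ldots,\delta_N)$ with respect to $\mathbb P^N$.*

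*(i) If $\sup_ND_N/N<\infty$, the process obeys the law.*

*(ii) If the process is a Markov chain and $(\delta_1,\delta_2)$ has a density with respect to $\mathbb P^2$, it obeys the law.*

*(iii) Suppose that $\mathbb P$ has no atoms and $\Pr\{\delta_1=\delta_2\}=0$. If $(\delta_1,\delta_2)$ has no density with respect to $\mathbb P^2$, the process does not obey the law.* ★

**Proof.** See Appendix B for (i) and (ii), and Appendix C for (iii). ∎

Fast mixing is therefore not what decides the matter. By (iii), the law fails in Example 2 even when the $y_t$ are independent Gaussians. By (i), it holds for every stationary Gaussian sequence whose spectral density has an integrable logarithm, including sequences with long memory.

If the process changes with $N$, Theorem 2(ii) gives consistency whenever $\kappa=o(N)$. This condition cannot be weakened.

**Theorem 4 (Tightness).** *For all integers $2\le K\le N$, there are a Markov chain satisfying Assumption 2, with $\chi^2=\kappa=K$ and $b(\tau)\le2^{2-\tau}$, and a program satisfying Assumption 1, such that*

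$$
\mathbb E\Big[\frac{s^*}N-V(x^*)\Big]\ge\frac1{336}\sqrt{\frac KN}-\frac1N .
$$

★

**Proof.** See Appendix C. ∎

The closest antecedents of Theorem 1 show that shuffling hides structure in samples built from independent pieces. Han and Niles-Weed (2024) treat independent observations with different distributions. Bai and Hsing (2005) and Jiao et al. (2025) treat independent pairs whose matching has been lost. In those settings the bounds do not grow with $N$. Theorem 1 allows each observation to influence all later ones, and its proof is different. The selection rule in that proof is a sequential form of importance resampling (Rubin, 1988).

Esposito and Mondelli (2024) also obtain concentration by comparing a dependent law with a product law. They compare ordered samples, whose divergence typically grows linearly in $N$. Bounds that avoid dividing $N$ by a mixing time are known for the square loss (Ziemann et al., 2024) and under weak-dependence conditions of Dobrushin type (Dagan et al., 2019). For the related problem of missing mass, Chandra et al. (2021) study when the Good–Turing estimator tolerates Markov data, and Pananjady et al. (2024) modify it by windowing. We know of no earlier two-sided relation between risk and complexity for general programs with dependent scenarios.

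## 3 Application to Support Vector Methods

### 3.1 Data models

*Hidden Markov chains.* In Example 1, let $(Z_t)$ be stationary, and let the $\delta_t$ be drawn independently given $(Z_t)$, each from a law that depends on $Z_t$. Let $A$ be the transition operator on zero-mean square-integrable functions, with norm $\lambda<1$ and Hilbert–Schmidt norm $H<\infty$. Take $W_t=Z_{t-1}$.

The chi-square information between $Z_0$ and $Z_h$ is $\|A^h\|_{\rm HS}^2\le H^2\lambda^{2(h-1)}$. Let $g_h$ be the density of $(W_1,\delta_{1+h})$ with respect to the product of its marginals. By data processing and the Cauchy–Schwarz inequality,

$$
\mathbb E\,g(W_1,\delta_{1+h})-1=\langle g-1,g_h-1\rangle\le H^2\lambda^h.
$$

By the Markov property, $b(\tau)$ is at most the total variation distance of $(Z_0,Z_{\tau-1})$ from independence. Hence, for $\tau\ge2$,

$$
\chi^2\le H^2,\qquad\kappa\le\frac{H^2}{1-\lambda},\qquad b(\tau)\le\tfrac12H\lambda^{\tau-2}. \tag{5}
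$$

These bounds involve neither the dimension of $\delta_t$ nor its law given $Z_t$.

*Finitely many regimes.* Suppose instead that $(Z_t)$ is any stationary process with $K$ values, and take $W_t=Z_t$. Since $\Pr\{Z_1=z\}\,g(z,\cdot)\le1$, we have $\chi^2\le K-1$. Also, $b(\tau)$ is at most the corresponding coefficient of $(Z_t)$.

*Perturbed trajectories.* Let $(Z_t)$ be any stationary process in $[0,r]^d$, such as the windows of Example 2 for a bounded signal. Train on $\delta_t=Z_t+\sigma e_t$, where the $e_t$ are independent standard Gaussian vectors, and take $W_t=Z_t$. Again $b(\tau)$ is at most that of $(Z_t)$. If $\varphi$ is the density of $\sigma e_t$, then

$$
1+\chi^2=\int\frac{\mathbb E\,\varphi(y-Z_1)^2}{\mathbb E\,\varphi(y-Z_1)}\,\mathrm dy\le\int\sup_{z\in[0,r]^d}\varphi(y-z)\,\mathrm dy=\Big(1+\frac r{\sigma\sqrt{2\pi}}\Big)^d.
$$

In this case the certified risk refers to perturbed scenarios.

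### 3.2 SVR, SVDD and SVM

We use the programs and tie-break rules of Campi and Garatti (2021, Section 3), with inputs in any separable Hilbert space.

| Method | $f(x,\delta)$ | Condition on $\mathbb P$ |
|---|---|---|
| SVR | $\lvert y-\langle w,\mathbf u\rangle-b\rvert-\gamma$ | $y$ has a density given $\mathbf u$ |
| SVDD | $\lVert\mathbf p-c\rVert^2-\gamma$ | $\mathbf p$ puts no mass on spheres |
| SVM | $1-y(\langle w,\mathbf u\rangle-b)$ | $\mathbf u$ puts no mass on hyperplanes |

For SVM with $w^*=0$, $s^*$ is defined as the size of the smaller class. Under these conditions, that paper proves that $\mathbb P^N\{V(x^*)\notin I_\beta(s^*)\}$ is at most $\beta$ for SVR and SVDD, and at most $3\beta$ for SVM.

**Theorem 5 (Reliability along a trajectory).** *Let Assumption 2 and the relevant condition in the table hold, and let $\tau$ and $\beta'$ be as in Theorem 2. Each of the following holds with probability at least $1-\beta$.*

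*(i) The probability of falling outside the SVR tube lies in $I_{\beta'}(s^*)$.*

*(ii) The probability of falling outside the SVDD sphere lies in $I_{\beta'}(s^*)$.*

*(iii) The probability of violating the SVM margin lies in $I_{\beta'/3}(s^*)$, and the probability of misclassification is at most $\overline\epsilon_{\beta'/3}(s^*)$.* ★

**Proof.** Each failure event is invariant under permutations and has $\mathbb P^N$-probability at most $\beta'$, so Theorem 1(ii) applies. Misclassification implies margin violation. ∎

**Remark 3 (prior knowledge).** These certificates require upper bounds on $\chi^2$ and $b(\tau)$, although $\mathbb P$ and $g$ may be unknown. The value of $\chi^2$ can grow exponentially with the dimension of the state. By Theorem 4, this cost is unavoidable if $s^*/N$ is to be accurate for all programs. ★

## 4 Numerical Example

We evaluate the bounds in Example 1 when $Z_t$ is a scalar Gaussian autoregression with coefficient $0.5$. The eigenvalues of $A$ are $2^{-j}$, $j\ge1$, so $\lambda=1/2$ and $H^2=1/3$. Let $N=10^6$.

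The ordered sample $Z_1,\ldots,Z_N$ has relative entropy about $1.4\cdot10^5$ from an i.i.d. sample. By Theorem 1(i) and (5), shuffling reduces it to less than $10$.

For $\beta=10^{-3}$, the choice $\tau=32$ satisfies $Nb(\tau)\le\beta/2$ and gives $\ln(1/\beta')\le400$. If SVR returns $s^*=10^5$, even the conservative formula (2) places the risk within $0.026$ of $0.1$, for any kernel. The same formula gives $0.009$ for independent data. Seeking independence by keeping one scenario in 32 would discard about 97% of the training set.

## Appendix A. Proof of Theorem 1

*Ordering an i.i.d. sample.* Fix $\tau$ and divide $\{1,\ldots,N\}$ into its $\tau$ residue classes. Let $C_t$ be the set of indices $s\ge t$ in the class of $t$, and let $m_t=|C_t|$. Define

$$
X_t=\frac1{m_t}\sum_{s\in C_t}g(W_t,\delta_s),\qquad R=\prod_{t=1}^NX_t .
$$

Let $G_t$ be a conditional law of $W_t$ given $(W_s,\delta_s)_{s<t}$, and consider the probability measure

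$$
\nu=\mathbb P^N(\mathrm d\delta)\prod_{t=1}^NG_t\big(\mathrm dw_t\mid(w_s,\delta_s)_{s<t}\big).
$$

By Assumption 2, the law $\Pr$ of $(W_t,\delta_t)_{t\le N}$ has density $\prod_tg(w_t,\delta_t)$ with respect to $\nu$.

We now construct a second law $\mathbb Q$. Draw $\zeta_1,\ldots,\zeta_N$ from $\mathbb P^N$. For $t=1,\ldots,N$:

1. Draw $W_t$ from $G_t$, given the pairs generated so far.
2. Among the $m_t$ unused indices $i$ in the class of $t$, select one with probability proportional to $g(W_t,\zeta_i)$, or uniformly if all these weights vanish.
3. Set $\delta_t=\zeta_i$ for the selected index.

The output is a rearrangement of the $\zeta_i$. Hence, under $\mathbb Q$, the scenarios listed in random order have law $\mathbb P^N$.

We claim that

$$
\frac{\mathrm d\Pr}{\mathrm d\mathbb Q}=R. \tag{6}
$$

The points available at step $t$ are exactly those that end up as $\delta_s$, $s\in C_t$. The selection made at that step therefore has probability $q_t=g(W_t,\delta_t)/(m_tX_t)$, or $q_t=1/m_t$ if $X_t=0$.

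Fix a permutation that preserves the classes. Since the $\zeta_i$ are exchangeable, the probability that the indices are selected in this order and that the output lies in a set $F$ is $\int_F\prod_tq_t\,\mathrm d\nu$. There are $\prod_tm_t$ such permutations, so $\mathrm d\mathbb Q/\mathrm d\nu=\prod_tm_tq_t$. Finally,

$$
R\prod_tm_tq_t=\prod_tg(W_t,\delta_t),
$$

where both sides vanish if some $X_t$ does. This proves (6).

*Proof of (i).* Assume $\kappa<\infty$ and take $\tau=1$, so that $m_t=N-t+1$. By stationarity, $\mathbb EX_t\le1+\kappa/m_t$. Data processing, (6) and Jensen's inequality give

$$
\mathrm{KL}(\Pr\nolimits_{\rm sym}\|\mathbb P^N)\le\mathrm{KL}(\Pr\|\mathbb Q)=\sum_t\mathbb E\ln X_t\le\sum_{m=1}^N\ln\Big(1+\frac\kappa m\Big).
$$

*Proof of (ii).* Assume $\chi^2<\infty$ and put $\Gamma=\Gamma_{\lceil N/\tau\rceil}(\chi^2)$. Write $R=R_1\cdots R_\tau$, where $R_r$ is the product of the $X_t$ in class $r$. The factor $R_r$ depends only on the $n_r\le\lceil N/\tau\rceil$ pairs of that class.

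Suppose for the moment that these pairs were independent. Since $\delta_1$ has law $\mathbb P$, we have $\mathbb E\,g(W_1,\delta)=1$ for $\mathbb P$-almost every fixed $\delta$. The conditional mean of $X_t$ given the later pairs of its class would then be

$$
\frac{(1+\chi^2)+(m_t-1)}{m_t}=1+\frac{\chi^2}{m_t}.
$$

Later factors do not involve the pair at time $t$. Integrating out the pairs from first to last would therefore give $R_r$ the mean $\Gamma_{n_r}(\chi^2)\le\Gamma$.

The actual law of the $n_r$ pairs is within $(n_r-1)b(\tau)$ of the independent law in total variation, as one sees by decoupling them one at a time. Thus, for $z>0$,

$$
\mathbb E\min\Big\{1,\frac{R_r}{\tau z}\Big\}\le\frac{\Gamma}{\tau z}+n_rb(\tau).
$$

If $R>z^\tau$, the inequality between arithmetic and geometric means gives $\sum_rR_r>\tau z$, and so $\sum_r\min\{1,R_r/(\tau z)\}\ge1$. It follows that

$$
\Pr\{R>z^\tau\}\le\Gamma/z+Nb(\tau).
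$$

Since $E$ ignores the order, $\mathbb Q(E)=\mathbb P^N(E)$. By (6),

$$
\Pr(E)\le z^\tau\,\mathbb P^N(E)+\Gamma/z+Nb(\tau).
$$

Take $z=\mathbb P^N(E)^{-1/(\tau+1)}$, or let $z\to\infty$ if $\mathbb P^N(E)=0$, and use $1+\Gamma\le2\Gamma$. ∎

## Appendix B. Proof of Theorem 3(i) and (ii)

Fix $\eta\in(0,1)$ and let $E=\{|V(x^*)-s^*/N|>\eta\}$. It suffices to show that $\Pr(E)\to0$ uniformly over programs.

*Preliminary calculation.* Consider a partition of the scenario space into $M$ cells with probabilities $p_1,\ldots,p_M>0$. Suppose that $n$ scenarios are drawn independently from $\mathbb P$ conditioned on prescribed cells, and that cell $j$ is prescribed at most $e^\gamma np_j$ times.

Up to order, this is an i.i.d. sample conditioned on its cell counts. By the method of types (Cover and Thomas, 2006, Chapter 11), these counts have probability at least $(n+1)^{-M}e^{-\gamma n}$. By (3) and Markov's inequality, the probability that risk and normalized complexity differ by more than $u$ is therefore at most

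$$
e^7(n+1)^{M+1}\exp\big(\gamma n-u^2n/112\big). \tag{7}
$$

Below, partitions are taken from a refining sequence that generates the Borel sets, and null cells are ignored. Given a partition and $\varepsilon>0$, let $T$ be the event that each cell $j$ contains at most $(1+\varepsilon)Np_j$ scenarios. By ergodicity, $\Pr(T)\to1$.

*Proof of (i).* Fix $\varepsilon<\eta^2/112$. The sequence $D_N$ is superadditive, so $D_N/N\to J:=\sup_ND_N/N$. The same holds for the relative entropy $\bar D_N$ of the sequence of cells of any partition, with its own limit.

Choose $n$ with $D_n/n>J-\varepsilon$, and then a partition so fine that $\bar D_n/n>J-\varepsilon$. Then $\limsup_N(D_N-\bar D_N)/N\le\varepsilon$.

Let $\Pr'$ be the law obtained by keeping the sequence of cells and redrawing each scenario independently from $\mathbb P$ conditioned on its cell. The chain rule gives $\mathrm{KL}(\Pr\|\Pr')=D_N-\bar D_N$. Moreover, $\Pr'(E\cap T)$ is bounded by (7) with $n=N$, $\gamma=\varepsilon$ and $u=\eta$. Apply to $F=E\cap T$ the inequality

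$$
\Pr(F)\le\frac{\mathrm{KL}(\Pr\|\Pr')+\ln2}{\ln(1/\Pr'(F))}.
$$

This gives $\limsup_N\sup\Pr(E)\le\varepsilon/(\eta^2/112-\varepsilon)$, where the supremum is over programs. Let $\varepsilon\to0$.

*Proof of (ii).* Fix $\varepsilon<\eta/4$. Let $g$ be the transition density, and let $\bar g$ be its average over products of cells, which is also a transition density. By martingale convergence, we can choose the partition so that

$$
\Pr\{g(\delta_1,\delta_2)>(1+\varepsilon)\bar g(\delta_1,\delta_2)\}<\varepsilon .
$$

Call $t<N$ *exceptional* if $g(\delta_t,\delta_{t+1})>(1+\varepsilon)\bar g(\delta_t,\delta_{t+1})$. By ergodicity, there are at most $\varepsilon N$ exceptional times with probability tending to one.

Fix a set $B$ of at most $\varepsilon N$ times. Let $\nu_B$ be the law of the chain that starts from $\mathbb P$, uses $g$ at times in $B$, and uses $\bar g$ at all other times. On the event that $B$ is the set of exceptional times, the density of $\Pr$ is at most $(1+\varepsilon)^N$ times that of $\nu_B$.

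Under $\nu_B$, condition on the scenarios indexed by $B^+=B\cup(B+1)$ and on the cells of the other $n\ge(1-2\varepsilon)N$ scenarios. The density of $\nu_B$ involves these other scenarios only through their cells. They are therefore conditionally independent, each with law $\mathbb P$ conditioned on its cell. On $T$, their counts meet the requirement of (7) with $\gamma=5\varepsilon$, because $(1+\varepsilon)/(1-2\varepsilon)\le e^{5\varepsilon}$.

Now absorb the fixed scenarios into the cost, replacing $c(x)$ by

$$
c(x)+\rho\sum_{t\in B^+}\max\{0,f(x,\delta_t)\}.
$$

The resulting program has $n$ scenarios, satisfies Assumption 1, and has the same solution $x^*$. Its complexity $\tilde s$ satisfies $|s^*/N-\tilde s/n|\le2\varepsilon$. Hence $\nu_B(E\cap T)$ is bounded by (7) with $u=\eta-2\varepsilon$.

There are at most $e^{h(\varepsilon)N}$ sets $B$, where $h$ is the binary entropy. Summing over them gives

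$$
\Pr(E)\le o(1)+e^7(N+1)^{M+1}\exp\Big(N\Big[h(\varepsilon)+6\varepsilon-\frac{(1-2\varepsilon)(\eta-2\varepsilon)^2}{112}\Big]\Big).
$$

The right-hand side does not depend on the program, and it tends to zero if $\varepsilon$ is small enough. ∎

## Appendix C. Proof of Theorems 3(iii) and 4

*A counting program.* Let $S$ be a set of scenarios, called *drivers*, each with a label $j(\delta)\in\{1,\ldots,M\}$. Assign a vector $v(\delta)\in\{0,1\}^M$ to every other scenario. Let $U(\delta)\in[0,1]$ have an atomless law, and let $\theta\in\{\frac12,\frac32,\ldots\}$. In (1), take $\mathcal X=\mathbb R^M$, $c(x)=\|x\|^2/2$, $\rho=1$ and

$$
f(x,\delta)=\begin{cases}N+1+U(\delta)-x_{j(\delta)},&\delta\in S,\\[2pt] \big(\langle v(\delta),x\rangle-\theta+U(\delta)/8\big)/(8NM),&\delta\notin S.\end{cases}
$$

Assumption 1 holds, because the cost is strongly convex and, for fixed $x$, the equation $f=0$ confines $U$ to finitely many values.

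With $\mathbf e_j$ the coordinate vectors, the optimality condition reads

$$
x^*=\sum_{\delta_t\in S}\alpha_t\,\mathbf e_{j(\delta_t)}-\frac1{8NM}\sum_{\delta_t\notin S}\alpha_t\,v(\delta_t),
$$

where $\alpha_t\in[0,1]$, and $\alpha_t=1$ if $f(x^*,\delta_t)>0$. Every coordinate of $x^*$ is thus at most $N$, so all drivers are violated.

Let $\mathbf d=(d_1,\ldots,d_M)$ count the drivers in the sample by label. Then $\|x^*-\mathbf d\|_1\le1/8$. Since $\theta$ is a half-integer, for $\delta\notin S$ we obtain

$$
f(x^*,\delta)>0\ \text{ if }\langle v(\delta),\mathbf d\rangle>\theta,\qquad f(x^*,\delta)<0\ \text{ otherwise}. \tag{8}
$$

*Proof of Theorem 3(iii).* Let $\mu$ be the law of $(\delta_1,\delta_2)$, and let $U$ be a Borel injection of the scenario space into $[0,1]$. Some $\mathbb P^2$-null set has positive $\mu$-measure. The diagonal is $\mu$-null, and its complement is covered by the countably many sets $S\times S^c$ with $S=\{U\le q\}$ or $S=\{U>q\}$, $q$ rational. For one such $S$, there is therefore a $\mathbb P^2$-null set $F\subseteq S\times S^c$ with $\mu(F)=2a>0$.

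Approximate $F$ in the measure $\mathbb P^2+\mu$ by a finite union of rectangles. This gives a set $F_N=\bigcup_{j\le M}S_j\times B_j$, where the $S_j$ partition $S$ and $B_j\subseteq S^c$, such that

$$
\mathbb P^2(F_N)\le N^{-2},\qquad\mu(F_N)\ge a.
$$

Give label $j$ to $S_j$, and set $v_j=\mathbf 1_{B_j}$ and $\theta=1/2$. By (8), a scenario $\delta\notin S$ is violated exactly when $(\delta_t,\delta)\in F_N$ for some $t\le N$. Hence

$$
\mathbb EV(x^*)\le\mathbb P(S)+1/N,\qquad\mathbb Es^*\ge N\,\mathbb P(S)+(N-1)a.
$$

So $\mathbb E[s^*/N-V(x^*)]\ge a-2/N$, and the law fails.

*Proof of Theorem 4.* Scenarios are of three types: driver, probe and idle. Each carries an independent uniform variable $U$, and drivers and probes have a label in $\{1,\ldots,K\}$. A driver is followed by a probe with the same label. Any other scenario is followed, with equal probabilities, by an idle scenario or by a driver with a fresh uniform label. In the stationary chain, each type has probability $1/3$.

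Take $W_t=\delta_{t-1}$. If $w$ is a driver, $g(w,\cdot)$ equals $3K$ on probes with the same label. Otherwise it equals $3/2$ on drivers and idle scenarios. It vanishes elsewhere. Thus $\chi^2=K$.

The indicator of being a driver is a two-state chain with second eigenvalue $-1/2$. Since labels are drawn afresh, for $h\ge1$ we have

$$
\mathbb E\,g(\delta_0,\delta_{1+h})-1=\Pr\{\delta_h\in S\mid\delta_0\in S\}-\Pr\{\delta_h\in S\mid\delta_0\notin S\}=(-1/2)^h .
$$

Hence $\kappa=K$. For $\tau\ge3$, the pair $(\delta_{t+\tau-1},\delta_{t+\tau})$ depends on the history up to time $t$ only through the driver indicator at time $t+\tau-2$. This gives $b(\tau)\le2^{2-\tau}$, a bound that is trivial for $\tau\le2$.

Use the counting program with $M=K$, with $v=\mathbf e_j$ for probes of label $j$, and with $v=0$ for idle scenarios. Set $\bar d=\mathbb Ed_j=N/(3K)$ and $\theta=\lfloor\bar d\rfloor+1/2$. By (8),

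$$
NV(x^*)=\frac N3+\sum_j\bar d\,\mathbf 1\{d_j>\bar d\}.
$$

Every driver in the sample, except possibly one at time $N$, is followed by its probe. Therefore

$$
s^*\ge\sum_jd_j+\sum_jd_j\mathbf 1\{d_j>\bar d\}-1,
$$

and so

$$
\mathbb E[s^*-NV(x^*)]\ge\frac K2\,\mathbb E|d_1-\bar d|-1. \tag{9}
$$

Condition on the total number $n$ of drivers. Then $d_1$ is binomial with mean $n/K$, variance $\sigma^2\ge n/(2K)$, and fourth central moment at most $\sigma^2+3\sigma^4$. The triangle inequality and Hölder's inequality give

$$
\mathbb E\big[|d_1-\bar d|\mid n\big]\ge\frac12\,\mathbb E\big[|d_1-n/K|\mid n\big]\ge\frac{\sigma^2}{2\sqrt{1+3\sigma^2}}.
$$

Since $\mathbb En=N/3$ and $n\le N$, the event $n\ge N/6$ has probability at least $1/6$. On this event $\sigma^2\ge N/(12K)$ and, because $K\le N$, the last expression is at least $\sqrt{N/K}/28$. The right-hand side of (9) is therefore at least $\sqrt{NK}/336-1$. ∎
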